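# Overwriting the worst or the oldest value: convergence and failure of nonmonotone gradient methods for convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonmonotone line search stores $l$ function values and compares each trial value with the largest of them. The classical rule of Grippo, Lampariello and Lucidi overwrites the oldest stored value, while the filter QP-free method of Shang, Jin and Pu overwrites the largest. We compare the two rules for the unconstrained gradient method with Armijo backtracking and trial steps in a compact subinterval of $(0,\infty)$.

If the largest value is overwritten, then on every convex $C^1$ function the values tend to the infimum, and the iterates converge whenever a minimizer exists. If the oldest value is overwritten and $l\ge3$, both conclusions can fail. There is a convex $C^\infty$ function on $R^3$ with minimum $0$ on which the method, with unit trial steps and a suitable starting point, keeps $f\ge1/2$ and $\|\nabla f\|\ge1$ forever.

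We then determine the smoothness that the classical rule needs. Its iterates converge on every convex function that has a minimizer and whose gradient has a concave modulus of continuity $\omega$ with $\int_0^1\omega(t)^2\,dt/t<\infty$. For every concave modulus violating this condition, they can fail to converge on a coercive convex function of two variables. This last result assumes that $l\ge5$, that the trial steps may vary, and that the Armijo constant is less than half the backtracking factor.

**MSC:** 90C25; 90C30; 65K05

**Keywords:** Nonmonotone line search; Gradient method; Convex optimization; Square Dini condition

## 1 Introduction

In this paper, we ask whether it matters which value a nonmonotone line search forgets. The question comes from the filter QP-free method of Shang, Jin and Pu [1]. In their formulas (4) and (5), a new and smaller value replaces the *largest* entry of a finite list. The standard rule, due to Grippo, Lampariello and Lucidi [2] and used in spectral gradient methods [3, 4], replaces the *oldest* entry. Both rules take the maximum of the list as the reference value. To isolate the effect of the memory, we study them for the gradient method on an unconstrained convex problem.

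For the monotone Armijo search this setting is well understood. By the work of Burachik, Graña Drummond, Iusem and Svaiter [5] and of Kiwiel and Murty [6], continuous differentiability suffices: the values tend to the infimum, and the iterates converge if there is a minimizer. The argument rests on the summability of the Armijo decrements. Summability also holds for the averaging rule of Zhang and Hager [7], and for searches with summable relaxation terms as in Grapiglia and Sachs [8].

The known results for the rule of [2] assume more. Dai [9] obtained an R-linear rate for uniformly convex functions. Wang, Liu and Yang [10] analyzed the projected method with a uniformly continuous gradient. Azmi and Bernreuther [11] proved convergence of the iterates for convex problems with a Lipschitz gradient. Locally Lipschitz gradients are treated in [12], which concerns accumulation points, and in [13] under the Kurdyka–Łojasiewicz property. Bolte and Pauwels [14] gave smooth convex counterexamples for other methods, including exact line search. We know of no earlier convex counterexample for the rule of [2] with safeguarded trial steps, and of no sharp smoothness condition for it.

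Our results are the following.

- Overwriting the largest value preserves both guarantees of the monotone method for every $l$ (Theorem 1). The proof combines a telescoping identity with the argument of [5, 6].
- Overwriting the oldest value gives convergent iterates if a minimizer exists and the gradient satisfies a square Dini condition (Theorem 2). This covers every Hölder exponent.
- For $l\ge3$ and any Armijo and backtracking constants, the classical rule can fail to minimize a convex $C^\infty$ function that attains its minimum (Theorem 3). In this example the iterates are unbounded.
- The square Dini condition cannot be weakened, even for coercive functions on the plane. This holds for $l\ge5$, variable trial steps, and an Armijo constant below half the backtracking factor (Theorem 4).

Section 2 states the algorithm and its basic properties. Section 3 proves the convergence theorems, and Sect. 4 constructs the counterexamples. Section 5 lists the cases that remain open.

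## 2 Preliminaries and algorithm

We consider the problem
$$\min f(x),\qquad x\in R^n. \tag{1}$$
Norms are Euclidean, and we write $f_k=f(x^k)$ and $g^k=\nabla f(x^k)$.

### 2.1 Preliminaries

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. By concavity, $\omega(t)/t$ is nonincreasing. We write $f\in C^{1,\omega}$ if, for some constant $C$,
$$\|\nabla f(x)-\nabla f(y)\|\le C\omega(\|x-y\|)\qquad\text{whenever }\|x-y\|\le1 .$$
The *square Dini condition* is
$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty. \tag{2}$$
It holds for $\omega(t)=t^a$ with $0<a\le1$. If $\omega(t)=|\ln t|^{-a}$ near zero, it holds exactly when $a>1/2$.

We shall use the standard quasi-Fejér fact: if $u_k,e_k\ge0$, $u_{k+1}\le u_k+e_k$ and $\sum e_k<\infty$, then $u_k$ converges.

### 2.2 Algorithm

**Algorithm 1**

*Step 0. Initialization.* Choose $x^0\in R^n$, $\sigma,\tau\in(0,1)$ and an integer $l\ge1$. Fill a list with $l$ copies of $f_0$, and set $k=0$.

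*Step 1. Trial step.* If $g^k=0$, stop. Otherwise choose $t_k>0$, and let $R_k$ be the largest entry of the list.

*Step 2. Line search.* Let $\alpha_k$ be the first number $\alpha$ in $t_k,\tau t_k,\tau^2t_k,\dots$ such that
$$f(x^k-\alpha g^k)\le R_k-\sigma\alpha\|g^k\|^2 . \tag{3}$$
Set $x^{k+1}=x^k-\alpha_kg^k$.

*Step 3. Update.* Write $f_{k+1}$ over a largest entry of the list (**rule W**) or over its oldest entry (**rule O**). Increase $k$ and return to Step 1.

Rule W is the update (5) of [1]. Rule O gives $R_k=\max\{f_i:\max(0,k-l+1)\le i\le k\}$, as in [2].

*Remark 1* Without constraints and with $H^k=t_k^{-1}I$, the $f$-step direction of [1] is $-t_kg^k$. The acceptance margin in [1] is proportional to a complementarity residual, which is then absent, so we use the Armijo margin instead. We use no theorem of [1] and make no claim about its full constrained algorithm.

### 2.3 Implementation

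The following assumptions hold throughout.

- **A1.** $f$ is convex and continuously differentiable on $R^n$.
- **A2.** $0<t_{\min}\le t_k\le t_{\max}<\infty$ for all $k$.

The list always contains $f_k$, so $R_k\ge f_k$ and the line search terminates. Since $f_{k+1}<R_k$, the sequence $R_k$ is nonincreasing. If the algorithm stops, it has found a minimizer, so we consider only infinite runs. Put $\delta_k=\alpha_k\|g^k\|^2$. Then
$$\sigma\delta_k\le R_k-f_{k+1}. \tag{4}$$

**Lemma 1** *Under either rule, for every $z\in R^n$,*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+\alpha_k\bigl[\delta_k-2(f_k-f(z))\bigr]. \tag{5}$$
*Moreover, if $x^k\to\bar x$ and $\delta_k\to0$ along a subsequence, then $\bar x$ is a minimizer.*

*Proof* Expanding the square and using $(g^k)^T(x^k-z)\ge f_k-f(z)$ gives (5).

Suppose that $\nabla f(\bar x)\ne0$. Then $\alpha_k\to0$ along the subsequence, so by A2 the step $\alpha_k/\tau$ is eventually tried and rejected. Since $R_k\ge f_k$,
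$$\frac{f(x^k-(\alpha_k/\tau)g^k)-f_k}{\alpha_k/\tau}>-\sigma\|g^k\|^2 .$$
By the mean value theorem, the limit of this inequality is $-\|\nabla f(\bar x)\|^2\ge-\sigma\|\nabla f(\bar x)\|^2$, a contradiction. □

## 3 Convergence

We begin with rule W, for which the sum of the stored values is a Lyapunov function.

**Theorem 1** *Assume A1–A2 and use rule W with any $l\ge1$. Then $f_k\to\inf f$. If $f$ has a minimizer $z$, then $x^k$ converges to a minimizer, and*
$$\|x^k-z\|^2\le\|x^0-z\|^2+\frac{l\,t_{\max}}{\sigma}\bigl(f_0-f(z)\bigr)\qquad\text{for all }k.$$

*Proof* Let $R_\infty=\lim R_k$. If $R_\infty=-\infty$, then $f_k\to-\infty$ and we are done. Otherwise, an entry smaller than $R_\infty$ is never overwritten. Hence fewer than $l$ of the values $f_k$ lie below $R_\infty$, and $f_k\le R_k$ gives $f_k\to R_\infty$.

Iteration $k$ lowers the sum of the list by exactly $R_k-f_{k+1}$. Thus (4) yields
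$$\sigma\sum_k\delta_k\le l\,\bigl(f_0-\inf_kf_k\bigr)<\infty. \tag{6}$$

Suppose that some $z$ satisfies $f(z)\le R_\infty$. By (5) and (6), the iterates are bounded, and by Lemma 1 they have an accumulation point $\bar x$ that is a minimizer. Inequality (5) with $z=\bar x$ shows that $\|x^k-\bar x\|$ converges, so $x^k\to\bar x$.

If no such $z$ exists, then $R_\infty=\inf f$ and there is no minimizer. The stated bound follows by summing (5) and using (6). □

Under rule O, the reference value can stay almost constant while the function values repeatedly fall and climb back. The next lemma shows how much $R_k$ must decrease during one such climb.

**Lemma 2** *Assume A1–A2 and use rule O. Let $i\ge k$, and suppose that $\|\nabla f\|\le\Gamma$ on $\{f\le R_k\}$. With $\Delta=R_k-R_{i+l}$ and $B=2+2/\sigma$,*
$$(R_k-f_i)^2\le4^l\bigl(\Delta+2t_{\max}B^l\Gamma^2\bigr)\Delta .$$

*Proof* Choose $m\in\{i+1,\dots,i+l\}$ with $f_m=R_{i+l}$. For $i\le j\le m$, put
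$$D_j=R_k-f_j\ge0,\qquad\gamma_j=\|g^j\|,\qquad s_j=\alpha_j\gamma_j .$$
Then $D_m=\Delta$, and (4) gives $\sigma s_j\gamma_j\le D_{j+1}$ for $j<m$.

Call $j$ *dominant* if $j=m$ or $D_j\ge2\max_{j<r\le m}D_r$. The quantity $\max_{r\le q\le m}D_q$ equals $D_r$ when $r$ is dominant. When $r$ is not dominant, it is at most twice the same quantity for $r+1$. Hence, if $j'$ is the first dominant index with $j'\ge r$, then
$$D_r\le2^{j'-r}D_{j'}. \tag{7}$$

Let $j<j'$ be consecutive dominant indices, and put $S_r=s_j+\dots+s_{r-1}$. For $j<r\le j'$, convexity gives
$$D_j/2\le D_j-D_r=f_r-f_j\le\gamma_rS_r .$$
For $j<r<j'$, it follows that
$$s_r\le\frac{D_{r+1}}{\sigma\gamma_r}\le\frac{D_j}{2\sigma\gamma_r}\le\frac{S_r}{\sigma}.$$
Thus $S_{j'}\le(1+1/\sigma)^{j'-j-1}s_j$. By (7), we also have $s_j\gamma_j\le2^{j'-j-1}D_{j'}/\sigma$. Therefore
$$\gamma_jD_j\le2\gamma_j\gamma_{j'}S_{j'}\le B^{j'-j}\gamma_{j'}D_{j'} .$$
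Chaining these inequalities up to $m$ gives $\gamma_jD_j\le B^l\Gamma\Delta$ for every dominant $j$.

Now let $j$ be the first dominant index, so that $D_i\le2^lD_j$ by (7). If $j=m$, then $D_j=\Delta$. Otherwise
$$D_j/2\le f_{j+1}-f_j\le\gamma_{j+1}s_j\le\Gamma t_{\max}\gamma_j ,$$
and so $D_j^2\le2t_{\max}\Gamma\gamma_jD_j\le2t_{\max}B^l\Gamma^2\Delta$. The claim follows in both cases. □

**Theorem 2** *Assume A1–A2 and use rule O with any $l\ge1$. If $f$ has a minimizer and $f\in C^{1,\omega}$ for a modulus satisfying (2), then $x^k$ converges to a minimizer.*

*Proof* Normalize $\min f=0$. The letter $C$ denotes constants independent of $k$.

By subdividing segments, gradients at points at distance $t$ differ by at most $C(\omega(t)+t)$ for every $t>0$. If $f(x)\le R$, a move of length $t$ along $-\nabla f(x)$ therefore gives
$$0\le R-t\|\nabla f(x)\|+Ct\bigl(\omega(t)+t\bigr).$$
Taking $t=\sqrt R$, we obtain
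$$\|\nabla f(x)\|^2\le CR\Lambda(R),\qquad\text{where }\ \Lambda(R)=1+\frac{\omega(\sqrt R)^2}{R}. \tag{8}$$
The function $\Lambda$ is nonincreasing, and by (2),
$$\int_0^{R_0}\Lambda(R)\,dR=R_0+2\int_0^{\sqrt{R_0}}\frac{\omega(t)^2}{t}\,dt<\infty .$$

Let $K=\{k:\delta_k>2f_k\}$. By (5), only iterations in $K$ can increase the distance to a minimizer. If $k\in K$ and $f_k>R_k/2$, then (4) gives $R_k-f_{k+1}>\sigma R_k$. So for every $k\in K$, some $i\in\{k,k+1\}$ satisfies $R_k-f_i\ge\sigma R_k/2$.

Apply Lemma 2 to this $i$, using (8) and $\Delta\le R_k-R_{k+l+1}\le R_k$. After division by $R_k$, we get
$$R_k\le C\Lambda(R_k)(R_k-R_{k+l+1})\le C\int_{R_{k+l+1}}^{R_k}\Lambda(R)\,dR\qquad(k\in K).$$
Each point lies in the interior of at most $l+1$ of these intervals. Hence $\sum_{k\in K}R_k<\infty$. Since $\alpha_k\delta_k\le t_{\max}R_k/\sigma$, inequality (5) shows that $\|x^k-z\|$ converges for every minimizer $z$. In particular, the iterates are bounded.

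For each $k$, choose $m\in\{k+1,\dots,k+l\}$ with $f_m=R_{k+l}$. Then $\sigma\delta_{m-1}\le R_k-R_{k+l}\to0$. By Lemma 1, some accumulation point $\bar x$ is a minimizer. Since $\|x^k-\bar x\|$ converges, $x^k\to\bar x$. □

## 4 Counterexamples

In both examples, a very short step periodically runs into a steep part of the graph. It restores a large value to the list at almost no cost in (3).

### 4.1 Failure to minimize a smooth convex function

We prescribe the run and interpolate it by affine functions, as is customary in worst-case analysis [15]. The following lemma is a form of the standard implicit smoothing of a maximum.

**Lemma 3** *Let $\varphi_1,\varphi_2,\dots$ be affine functions on $R^n$, and let $Y_1,Y_2,\dots$ be points. Suppose that:*

*(a) for each compact set there are $m$ and $\eta>0$ such that $\varphi_i\le\max(\varphi_1,\dots,\varphi_m)-\eta$ on that set for all $i>m$;*

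*(b) $\inf_{k\ne i}\,[\varphi_k(Y_k)-\varphi_i(Y_k)]>0$ for each $i$.*

*Then there is a convex $C^\infty$ function $f\ge\sup_i\varphi_i$ with $f(Y_k)=\varphi_k(Y_k)$ and $\nabla f(Y_k)=\nabla\varphi_k$ for all $k$.*

*Proof* Choose positive numbers $\eta_i\to0$, each smaller than the corresponding infimum in (b). Let $\chi$ be a convex $C^\infty$ function that vanishes on $(-\infty,-1]$, has $\chi'>0$ on $(-1,\infty)$, and satisfies $\chi(0)=1$. Put $F=\sup_i\varphi_i$ and
$$H(X,t)=\sum_i\chi\bigl((\varphi_i(X)-t)/\eta_i\bigr).$$
By (a), $F$ is locally a finite maximum, and only finitely many terms of $H$ are nonzero near any point with $t\ge F(X)$.

We have $H>1$ for $t<F(X)$, $H\ge1$ at $t=F(X)$, and $H=0$ for large $t$. For $t\ge F(X)$, we have $\partial_tH<0$ wherever $H>0$. So $H(X,t)=1$ has a unique root $t=f(X)\ge F(X)$, and $f$ is $C^\infty$ by the implicit function theorem. Its epigraph is the convex set $\{H\le1\}$.

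At $(Y_k,\varphi_k(Y_k))$, the $k$th term equals $1$, and all other terms vanish together with their derivatives. This gives the required value and gradient. □

**Theorem 3** *For all $\sigma,\tau\in(0,1)$ there are a convex $C^\infty$ function $f:R^3\to R$ with $\min f=0$ and a point $x^0$ such that, for every $l\ge3$, Algorithm 1 with rule O and $t_k\equiv1$ satisfies*
$$f(x^k)\ge\tfrac12\quad\text{and}\quad\|\nabla f(x^k)\|\ge1\qquad\text{for all }k.$$

*Proof* **Step 1. An ideal path.** For $j\ge1$, let
$$p_j=(j^{1/3},j^{1/6}),\qquad d_j=p_{j+1}-p_j=(d_{j,1},d_{j,2}).$$
Both components of $d_j$ are positive and strictly decreasing in $j$. Also $\|d_j\|<1$ and $\|d_j\|=O(j^{-2/3})$. For $j\ge2$, put $q_j=(d_{j,1},d_{j-1,2})$, so that $d_j\le q_j\le d_{j-1}$ componentwise. Define
$$c_j=\tfrac12(d_j+q_{j+1})^Td_j,\qquad e_j=\tfrac12(d_j-q_{j+1})^Td_j>0,\qquad a_j=\tfrac12+\sum_{k\ge j}c_k .$$
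The series converges, and $a_j\downarrow1/2$. Fix $N\ge2$ with $a_{N-1}<1$, and put $Z=(p_{N-1},0)$. For $j\ge N$, let $v_j=(-1)^j$ and
$$X_j=(p_j,v_j),\qquad h_j=(-d_j,2v_j)=X_j-X_{j+1},\qquad\tilde h_j=(-q_j,2v_j).$$

Let $r\in\{d_j,q_j\}$. For $k\ge j$ we have $r\ge d_k$, so $r^Td_k-c_k\ge e_k$. For $k<j$ we have $r\le q_{k+1}$, so $c_k-r^Td_k\ge e_k$. Summation gives
$$a_i-a_j+r^T(p_i-p_j)\ge\sum_{k=\min(i,j)}^{\max(i,j)-1}e_k>0\qquad(i\ne j). \tag{9}$$
Let $h=(-r,2v_j)$ be the corresponding vector $h_j$ or $\tilde h_j$. The gap
$$E_{ij}=a_i-a_j-h^T(X_i-X_j)$$
equals the left side of (9) plus $2(1-v_iv_j)\ge0$. Taking $i=N-1$ in (9) also gives $a_j+h^T(Z-X_j)<-1$.

Let $\nu_j$ be the unit vector in the direction $(-1,2j^{1/6},0)$. Then
$$\nu_j^T(X_i-X_j)=-\frac{(i^{1/6}-j^{1/6})^2}{\sqrt{1+4j^{1/3}}}, \tag{10}$$
and the same formula holds for $Z$ with $i=N-1$. Since $2j^{1/6}d_{j-1,2}>d_{j-1,1}>d_{j,1}$ and $d_{j-1,2}>d_{j,2}$,
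$$\nu_j^T\tilde h_j<0,\qquad(\tilde h_j-h_j)^T\tilde h_j>0 . \tag{11}$$

**Step 2. Tolerances.** Given numbers $0<\varepsilon_j\le(a_j-\frac12)/4$, let $B_j$ be the closed ball of radius $\varepsilon_j$ about $X_j$. Say that an affine function $\ell$ has *type $j$* if
$$|\ell(X_j)-a_j|\le\varepsilon_j\quad\text{and}\quad\|\nabla\ell-h\|\le\varepsilon_j\quad\text{for some }h\in\{h_j,\tilde h_j\}.$$
Then $1\le\|\nabla\ell\|\le3$. On $B_j$, the values of $\ell$ are within $4\varepsilon_j$ of $a_j$, and hence lie in $[\frac12,\frac32]$.

Choose a nonincreasing sequence $\varepsilon_j$ so small that, for all distinct $i,j\ge N$ and every $\ell$ of type $j$:

1. $\ell\le a_i-4\varepsilon_i-\varepsilon_j$ on $B_i$, and $\ell(Z)\le-\frac12$;
2. $|\ell(X)-a_j-h^T(X-X_j)|\le(a_j-\frac12)/2$ for $\|X\|\le j$;
3. $\nu_j^T(Y-Y')\le-\varepsilon_j$ for $Y\in B_i\cup\{Z\}$ and $Y'\in B_j$;
4. $(\tilde h_j-h')^T\tilde h_j>0$ whenever $\|h'-h_j\|\le\varepsilon_j$.

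Only conditions 1 and 3 link different indices. For the inequality on $B_i$ in condition 1, it suffices that
$$E_{ij}\ge7\varepsilon_i+\varepsilon_j\bigl(2+\|X_i-X_j\|\bigr).$$
By (9), $\inf_{j\ne i}E_{ij}>0$ for each $i$. For each $j$, we also have $\inf_{i\ne j}E_{ij}/(2+\|X_i-X_j\|)>0$, because both components of $r$ are positive. So each term on the right can be made at most $E_{ij}/2$.

For condition 3, the quantity (10) is negative and tends to $-\infty$ when either index tends to infinity with the other fixed. The same splitting therefore applies.

**Step 3. Steep affine functions.** Choose $\theta$ with $\max(1,\tau/\sigma)<\theta<1/\sigma$. Then choose $b\ge11$ so large that
$$\theta b\ge b+2,\qquad1+\sigma\theta b\le b,\qquad\sigma\theta b/\tau>b+1. \tag{12}$$
Put $b_j=b+1/j$. Let $\lambda_j$ be a positive integer power of $\tau$ with $18\lambda_j\le\varepsilon_j$ and $9\lambda_j\le b_{j-1}-b_j$.

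Let $G_j\ge1$ be such that $\beta_j=\theta b/G_j^2$ is also a positive integer power of $\tau$. There are arbitrarily large such numbers. Define
$$Q_j=X_j+\frac{\theta b}{G_j}\nu_j,\qquad P_j=Q_j+\lambda_j\tilde h_j,\qquad V_j(X)=b_j+G_j\nu_j^T(X-Q_j).$$
By (12), $V_j(X_j)\le-1$. By (11) and conditions 3 and 4, we can take $G_j$ so large that:

- $P_j$ and $Q_j$ are within $\varepsilon_j/3$ of $X_j$;
- $V_j\le-1$ at $P_j$, at $Z$, and on every $B_i$ with $i\ne j$;
- $V_j(P_j-\alpha\tilde h_j)>b+1$ for all $\alpha\ge\lambda_j/\tau$;
- $(\tilde h_j-h')^T(P_j-X_j)>0$ whenever $\|h'-h_j\|\le\varepsilon_j$.

**Step 4. The function.** Put $\hat h_j=X_j-P_{j+1}$, so that $\|\hat h_j-h_j\|\le\varepsilon_j$. Let $L_j(X)=a_j+\hat h_j^T(X-X_j)$. Let $\tilde L_j$ be the affine function with gradient $\tilde h_j$ that agrees with $L_j$ at $(X_j+P_j)/2$. Then
$$(L_j-\tilde L_j)(X_j)=(\tilde L_j-L_j)(P_j)=\tfrac12(\tilde h_j-\hat h_j)^T(P_j-X_j)\in(0,\varepsilon_j]. \tag{13}$$
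In particular, both functions have type $j$. We apply Lemma 3 to the pairs
$$(0,Z),\qquad(L_j,X_j),\qquad(\tilde L_j,P_j),\qquad(V_j,Q_j)\qquad(j\ge N).$$

To check (b), note that the value prescribed at $Z$ is $0$ and all other prescribed values are at least $1/2$. This settles the zero function. It also settles $V_j$, which is at most $-1$ at all points of the family except $Q_j$. For $L_j$ and $\tilde L_j$, use condition 1 outside $B_j$, formula (13) at $X_j$ and $P_j$, and $b_j>11$ at $Q_j$.

To check (a), fix a compact set of points $X=(p,v)$. On it $\nu_j^T(X-Q_j)\to-\infty$ uniformly, so $V_j\to-\infty$ uniformly. Moreover,
$$a_j+h^T(X-X_j)=\bigl(2v_jv-\tfrac32\bigr)+\bigl(a_j-\tfrac12\bigr)+r^T(p_j-p).$$
For large $j$, the last term is nonnegative and is $O(j^{-1/3})$, uniformly on the set. By condition 2, $L_j$ and $\tilde L_j$ then exceed $2v_jv-\frac32$ by at least $(a_j-\frac12)/2>0$, and this excess tends uniformly to zero. Fix one large index of each parity. All sufficiently late $L_j$ and $\tilde L_j$ lie a fixed amount below the maximum of the two corresponding functions. This proves (a).

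The resulting function $f$ is convex and $C^\infty$, with $f\ge0$ and $f(Z)=0$.

**Step 5. The run.** Start at $x^0=Q_N$. We show by induction that the iterates are
$$Q_N,\ X_N,\ P_{N+1},\ Q_{N+1},\ X_{N+1},\ P_{N+2},\ \dots$$
Since $l\ge3$, the reference value lies in $[b_j,b+1]$ at each of $Q_j$, $X_j$ and $P_{j+1}$.

At $Q_j$ the gradient is $G_j\nu_j$. For $\alpha\ge\beta_j/\tau$, the right side of (3) is negative by (12), so these steps are rejected. The step $\beta_j$ leads to $X_j$ and is accepted because $a_j+\sigma\theta b\le b$.

At $X_j$ the gradient is $\hat h_j$. The unit step leads to $P_{j+1}$ and is accepted because $\frac32+9\sigma\le b$.

At $P_{j+1}$ the gradient is $\tilde h_{j+1}$. Steps $\alpha\ge\lambda_{j+1}/\tau$ are rejected because $f\ge V_{j+1}>b+1$ at the trial points. The step $\lambda_{j+1}$ leads to $Q_{j+1}$ and is accepted because $b_{j+1}+9\lambda_{j+1}\le b_j$.

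At all these points, $f\ge1/2$ and $\|\nabla f\|\ge1$. □

*Remark 2* The proof uses only that each new value stays in the list for three line searches. It therefore applies to every overwriting rule with this property. Rule W lacks the property, because a new value that is the unique maximum of the list is overwritten at the next update.

### 4.2 Sharpness of the square Dini condition

In the next example, the level sets shrink to a segment while their widest part moves back and forth. Oscillating level sets are also the source of several examples in [14].

**Theorem 4** *Let $l\ge5$, $\sigma<\tau/2$ and $0<t_{\min}<t_{\max}$. For every modulus $\omega$ violating (2), there are a coercive convex $f\in C^{1,\omega}$ on $R^2$, a point $x^0$, and trial steps $t_k\in[t_{\min},t_{\max}]$ for which rule O generates a bounded sequence that does not converge.*

*Proof* Multiplying $f$ by a positive constant and dividing the trial steps by it leaves the iterates unchanged. So we may assume that $[1-\rho,1+\rho]\subset[t_{\min},t_{\max}]$ for some $\rho\in(0,\frac12]$.

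**Step 1. A slowly decreasing sequence.** Put $W(t)=\int_0^t\omega(s)\,ds$. Concavity gives $t\omega(t)/2\le W(t)\le t\omega(t)$. Since (2) fails, $\omega(t)/t\to\infty$ as $t\downarrow0$, and hence $t^2=o(W(t))$. For small $\gamma_0>0$, define $\gamma_j$, $w_j$ and $\eta_j$ by
$$w_j=W(\gamma_j),\qquad w_{j+1}=w_j-8\gamma_j^2/\rho^2,\qquad\eta_j=\sqrt{w_j}/4 .$$
Below, $o(\cdot)$ refers to $\gamma_0\to0$ and is uniform in $j$.

For small $\gamma_0$ we have $w_{j+1}\ge2^{-1/l}w_j$. Since $W(\gamma_j/2)\le w_j/2$, this gives $\gamma_{j+1}\ge\gamma_j/2$. Telescoping shows that $\sum\gamma_j^2<\infty$, so $\gamma_j\downarrow0$. On the other hand,
$$\int_{\gamma_{j+1}}^{\gamma_j}\frac{\omega(t)^2}{t}\,dt\le\frac{\omega(\gamma_{j+1})}{\gamma_{j+1}}(w_j-w_{j+1})\le\frac{32}{\rho^2}\,w_j .$$
Therefore
$$\sum_j\gamma_j^2<\infty,\qquad\sum_jw_j=\infty. \tag{14}$$

At $t=\gamma_j\sqrt{\gamma_j/\omega(\gamma_j)}$, concavity gives $\omega(t)\ge\sqrt{\gamma_j\omega(\gamma_j)}\ge\sqrt{w_j}$. Also $\omega(t)\ge2t$ on $[0,\gamma_0]$. By the intermediate value theorem, there is $r_j>0$ with
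$$\omega(r_j)-r_j=\eta_j,\qquad r_j=o(\gamma_j).$$
It follows that $\omega(r_j)\le2\eta_j$ and $W(r_j)\le(r_j/\gamma_j)w_j=o(w_j)$.

**Step 2. The function.** By (14), we can choose successive finite blocks of consecutive indices, each with $\sum w_j\ge1$, whose ranges of $\ln\eta_j$ are at least $10$ apart. Choose a smooth function $M:R\to[-\frac12,\frac12]$ with $|M'|,|M''|\le1$ that equals $\frac12$ and $-\frac12$ alternately on these ranges. Put $m(y)=M(\ln y)$.

Let $\zeta\ge0$ be smooth and compactly supported, with $\zeta=1$ on $[-1,1]$. Define
$$U(u,y)=\zeta(u)\,(\tanh y)^2\,(u-m(y))^2\quad(y>0),\qquad U(u,y)=0\quad(y\le0).$$
With $s_+=\max(s,0)$, set
$$f(u,y)=W\bigl((-y)_+\bigr)+\tfrac12y_+^2+(|u|-1)_+^2+\varepsilon U(u,y).$$

We have $|m'(y)|\le1/y$ and $|m''(y)|\le2/y^2$. So the second derivatives of $U$ are bounded on $y>0$, independently of the choice of $M$. Moreover, $U$ and $\nabla U$ tend to zero as $y\downarrow0$. Hence $\nabla U$ is Lipschitz and $f\in C^{1,\omega}$. The function $f$ is coercive, and its set of minimizers is $[-1,1]\times\{0\}$.

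For small $\varepsilon>0$, the function $f$ is convex. On $y<0$ it is a sum of convex functions. On $y>0$, $|u|>1$, its Hessian is $\operatorname{diag}(2,1)+O(\varepsilon)$. On $y>0$, $|u|<1$,
$$f_{uu}=2\varepsilon\tanh^2y,\qquad|f_{uy}|\le8\varepsilon\tanh y,\qquad f_{yy}\ge\tfrac12,$$
so the Hessian is positive semidefinite. These regions are separated by finitely many lines and $f$ is $C^1$, so $f$ is convex on $R^2$.

For $|u|\le\frac12$ and $0<y\le1$, we have $f\le y^2$, $f_y=(1+O(\varepsilon))y$ and $|f_u|\le2\varepsilon y^2$. Taking $\varepsilon$ small in terms of $\rho$, we obtain the following property.

(S) From such a point, any new ordinate $y'$ with $|y'|\le\rho y/2$ is reached by a gradient step with some $\alpha\in[1-\rho,1+\rho]$. For this step, $\alpha\|\nabla f\|^2\le2y^2$.

The step changes $u$ into
$$u'=u+2\varepsilon\alpha\,(\tanh y)^2\,(m(y)-u), \tag{15}$$
which is a convex combination of $u$ and $m(y)$. For $|u|\le\frac12$ and $y<0$, the gradient is $(0,-\omega(-y))$ and $u$ does not change. Thus all steps below preserve $|u|\le\frac12$.

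**Step 3. The run.** Start at $(0,-\gamma_0)$. Cycle $j$ consists of five iterations and leads from $y=-\gamma_j$ to $y=-\gamma_{j+1}$. It begins with the value $w_j$, and none of its values will exceed $w_j$. Since $l\ge5$, induction shows that $w_j\le R_k\le2w_j$ throughout the cycle.

In the first iteration take $t_k=1$, and let $s=\alpha\omega(\gamma_j)$ denote the length of a step. Since $f\ge0$, condition (3) forces $s\le2\gamma_j/\sigma$. In particular, the first trial is rejected.

Fix $\kappa$ with $1/\tau<\kappa<1/(2\sigma)$. The length $s=\kappa\gamma_j$ satisfies (3), because
$$\kappa^2\gamma_j^2+\sigma\kappa\gamma_j\omega(\gamma_j)\le o(w_j)+2\sigma\kappa w_j\le w_j .$$
By convexity, all shorter steps satisfy (3) as well. So the accepted length exceeds $\tau\kappa\gamma_j$, and the new ordinate satisfies
$$(\tau\kappa-1)\gamma_j<y\le2\gamma_j/\sigma .$$
The new function value is $o(w_j)$.

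The other four iterations are listed in Table 1. For small $\gamma_0$, property (S) applies where indicated. In each row, the last two entries sum to at most $w_j$, so the trial step is accepted.

**Table 1** Iterations 2–5 of cycle $j$

| Iteration | Trial step | New ordinate | Bound on new value | Bound on $\delta_k$ |
|---|---|---|---|---|
| 2 | from (S) | $-r_j$ | $o(w_j)$ | $8\gamma_j^2/\sigma^2$ |
| 3 | $1$ | $\eta_j$ | $w_j/16$ | $w_j/4$ |
| 4 | from (S) | $2\gamma_j/\rho$ | $o(w_j)$ | $w_j/8$ |
| 5 | from (S) | $-\gamma_{j+1}$ | $w_{j+1}$ | $8\gamma_j^2/\rho^2$ |

**Step 4. Nonconvergence.** The iterates are bounded. Suppose that their first coordinates converge to $\bar u$, and choose $\bar m\in\{-\frac12,\frac12\}$ with $|\bar m-\bar u|\ge\frac12$.

Consider a late block on which $m(\eta_j)=\bar m$. By (15), iteration 4 of cycle $j$ moves $u$ in the direction of $\bar m-\bar u$ by at least $cw_j$, where $c>0$ is fixed. These moves total at least $c$ over the block. The other iterations move $u$ by $O(\gamma_j^2)$ per cycle, and by (14) their total over a late block tends to zero. So $u$ changes by at least $c/2$ across infinitely many blocks, which contradicts convergence. □

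## 5 Conclusions

The choice of which value to overwrite changes what a nonmonotone gradient method can guarantee. With safeguarded trial steps, the rule taken from [1] minimizes every convex $C^1$ function. With three or more stored values, the classical rule can stay a fixed amount above the minimum of a convex $C^\infty$ function.

For $l\ge5$, $\sigma<\tau/2$ and $t_{\min}<t_{\max}$, Theorems 2 and 4 give an exact criterion. Every run of the classical rule converges on every convex $C^{1,\omega}$ function with a minimizer, in every finite dimension, if and only if (2) holds.

We have not determined whether the classical rule can fail for $l=2$. The necessity of (2) also remains open for $2\le l\le4$, for $\sigma\ge\tau/2$, and for constant trial steps.
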